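\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{dff}{Definition}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Cp}{\mathbf{C}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\Qc}{\mathbf{Q}}
\newcommand{\Rc}{\mathbf{R}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\lea}{<^{+}}
\newcommand{\eqa}{=^{+}}
\newcommand{\lel}{<^{\log}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Tight Exponential Gap Between Qubit and Bit Programs for Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By M\"uller's theorem, qubits do not shorten the description of a string. We show that they can exponentially shorten a program that has to print some member of a finite set, as in the EL Theorem, if the program may err. For each $\alpha\in(0,1)$ and all large $n=2^k$, there is a set of $n$ bit strings that a program of $k+O(1)$ qubits hits with probability $\alpha$, while classical randomized programs need $\Omega(2^k)$ bits to reach even a certain smaller constant probability. This is optimal up to a constant factor. With $O(\log n\log(1/\varepsilon))$ qubits against $\Omega(n)$ bits, the two probabilities can be $1-\varepsilon$ and $\varepsilon$. For fixed $\alpha$ and up to logarithmic terms, the saving is at most the mutual information of the set with the halting sequence, and this bound is attained. Programs that succeed with certainty save only a constant. As a consequence, sampling the outcomes of a fixed local measurement of $k$ EPR pairs to within total variation $0.1$ can take $\Theta(2^k)$ bits of communication and shared randomness.
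\end{abstract}

\section{Introduction}

A basic question of quantum information theory is how much classical information fits into a quantum state. By the Holevo bound \cite{Holevo73}, $k$ qubits convey at most $k$ bits. Algorithmic Information Theory (AIT) has a counterpart for individual strings. M\"uller \cite{Muller09} proved that the shortest qubit program that produces a string to arbitrary accuracy is, up to a constant, as long as the shortest classical program for it. This has been read as saying that quantum mechanics is of no use in compressing classical information \cite{Epstein24}.

Many tasks have more than one acceptable answer. The program is then asked for any member of a set $D$. This is the setting of the EL Theorem \cite{Levin16,Epstein19}: a set of large algorithmic probability has a simple member, unless the set is exotic, that is, has high mutual information with the halting sequence. Epstein's Quantum EL Theorem \cite{Epstein23} replaces the set by a projection, and keeps the descriptions classical. We study what happens when the descriptions are quantum.

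\medskip
\noindent\textbf{Question.} \textit{Can a program made of qubits reach a set, or the image of a projection, that no classical randomized program of comparable length can reach?}
\medskip

We show that it can, already for sets of strings, which are the diagonal projections. We also determine the largest possible gap. For every fixed success probability $\alpha\in(0,1)$ and all large $n=2^k$, there is a set of $n$ bit strings for which $k+O(1)$ qubits suffice. A classical randomized program for this set needs $\Omega(n)$ bits, even for the smaller probability $\alpha-\frac16\min\{\alpha,1-\alpha\}$ (Theorem \ref{thr:main}). Up to a constant factor, it can do no better than to store a member of the set. No larger gap is possible, since $k$ qubits can always be traded for $O(2^k)$ bits at a small constant loss in probability. With $O(\log n\log(1/\varepsilon))$ qubits the quantum program can succeed with probability $1-\varepsilon$, while classical programs need $\Omega(n)$ bits to succeed with probability $\varepsilon$ (Theorem \ref{thr:amp}).

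The advantage has two limits (Theorem \ref{thr:upper}). It disappears at $\alpha=1$. Also, by the EL Theorem, only exotic sets can show it: for fixed $\alpha$ the saving is at most the mutual information of the set with the halting sequence, up to logarithmic terms. Theorem \ref{thr:halt} shows that all of this amount can be saved.

For $\alpha=1/2$ the set is easy to describe. Read strings as vectors of signs, and take a suitable $g\in\R^n$. The set consists of the nearly incompressible $x$ with $1\le|\ip gx|/\sqrt n\le 2$. The qubit program is the state with amplitudes proportional to $g$. A simple measurement of it gives an $x$ for which $z=\ip gx/\sqrt n$ is distributed approximately with density $z^2e^{-z^2/2}/\sqrt{2\pi}$. This density has two narrow peaks. A short classical program can shift the normal distribution of $z$, but we prove that it cannot make it appreciably narrower.

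\medskip
\noindent\textbf{Claim.} \textit{If any member of a set is acceptable and some error is allowed, then $k$ qubits can do the work of $\Theta(2^k)$ bits.}

\section{Related Work}

The book \cite{LiVi08} covers the classical theory. Qubit programs were introduced in \cite{BDL01}, and other complexities of quantum states in \cite{Vitanyi01,Gacs01}. Short proofs of M\"uller's theorem, and bounds for programs with error, are in \cite{Epstein24}. Part (2) of our Theorem \ref{thr:upper} combines the EL Theorem with a standard step from this literature, in which the program is replaced by the maximally mixed state \cite{Gacs01}.

Exponential savings are known when the machine also receives an input that it does not control. Examples are the hidden matching problem \cite{BJK08} and the resulting separation of quantum from classical advice for relations \cite{ABK24}. Montanaro \cite{Montanaro19} proved that $\Omega(2^k)$ bits are needed to simulate the transmission of $k$ qubits when the receiver's measurement is such an input. Our measurement is his Fourier sampling measurement, with the signs chosen by coin tosses. These lower bounds do not apply here, because a program with no input can choose its own question. In hidden matching, it can store the parity of one edge and pick a matching that contains this edge.

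The closest earlier result without inputs is due to Ambainis, Schulman, Ta-Shma, Vazirani and Wigderson \cite{ASTVW03}. Two parties can sample disjoint subsets of $\{1,\dots,n\}$ of size $\sqrt n$, to small constant error, with $O(\log n)$ qubits, and they need $\Omega(\sqrt n)$ bits. In terms of the number $k$ of qubits used, this lower bound is at most of order $2^{k/2}$. Corollary \ref{cor:epr} gives the optimal order $2^k$. See \cite{JSWZ13} for the general theory of such sampling problems.

Lemma \ref{lmm:sub} and its use in Lemma \ref{lmm:one} adapt the idea behind the Gap Hamming lower bound of Chakrabarti and Regev \cite{CR12}: most projections of a large set in Gaussian space are close to mixtures of shifted normal distributions. That the two-peaked density above is not such a mixture is familiar in quantum optics, as the nonclassicality of a single photon; see \cite{Vogel00} for a criterion of this kind.

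\section{Conventions}

We write $\|p\|$ for the length of a string and $|v|$ for the Euclidean norm of a vector. The relations $\lea$ and $\eqa$ hold up to an additive constant, and $\lel f$ means $<f+O(\log(f+2))$. Plain complexity is $\Cp$, prefix complexity is $\K$, and $\m$ is the universal lower computable semi-measure, so that $-\log\m(x)\eqa\K(x)$. For a finite set $D$ of strings, $\m(D)=\sum_{x\in D}\m(x)$. Its mutual information with the halting sequence $\ch$ is $\I(D;\ch)=\K(D)-\K(D|\ch)$, where $D$ is encoded as a list.

A \emph{machine} is a Turing machine that controls a quantum register. Its \emph{program} is an arbitrary state $\rho$ of $k$ qubits, and it is told the length $k$. It may add qubits in the state $|0\rangle$, apply Hadamard, Toffoli and $\mathrm{diag}(1,i)$ gates, and measure qubits in the standard basis. It may halt and print a string. A \emph{run} is a finite sequence of measurement outcomes after which it halts. A run has probability $\Tr(F\rho)$, where $F$ is a positive semidefinite matrix whose entries have rational real and imaginary parts. The runs, with their outputs and matrices, can be enumerated given $k$, and the matrices sum to at most the identity.

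We fix a universal machine. It measures the first qubits of its program until it reads a string $1^i0$, and then runs the $i$th machine on the rest. A program is \emph{classical} if it is a basis state $|p\rangle$, and $\nu_p$ denotes the semi-measure of its output. Machines can toss coins. Conversely, coin tosses can simulate a machine exactly on any state with a given rational density matrix, because all conditional probabilities of outcomes are rational. So, up to a constant in length, classical programs are the usual randomized programs.

We identify $\{0,1\}^n$ with $\{\pm1\}^n\subset\R^n$. The uniform measure on a cube is $u$, and the standard Gaussian measure on a Euclidean space is $\gamma$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The orthogonal projection onto a subspace $V$ is $\Pi_V$. Relative entropy $\KL$ and Shannon mutual information $\MI$ use natural logarithms. Besides the chain rule and monotonicity, we use three standard facts. The total variation distance of $P$ and $P'$ is at most $\sqrt{\KL(P\|P')/2}$ (Pinsker). For bounded $f$, we have $\Ex_Pf\le\KL(P\|P')+\ln\Ex_{P'}e^f$ (Donsker--Varadhan). If $(G,X)$ has law $P$ and $P'$ is a product measure, then $\MI(G;X)\le\KL(P\|P')$.

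\section{Quantum Programs for Sets}

A program \emph{hits} $D$ with probability $\alpha$ if, on this program, the universal machine prints a member of $D$ with probability at least $\alpha$.

\begin{dff}[Complexity of Hitting a Set]
For a finite nonempty set $D$ of strings and $0<\alpha\le1$, $\Qc_\alpha(D)$ is the least length of a program that hits $D$ with probability $\alpha$. The least length of such a classical program is $\Rc_\alpha(D)$.
\end{dff}

Clearly $\Qc_\alpha(D)\le\Rc_\alpha(D)\lea\min_{x\in D}\Cp(x)$. We first bound how much qubits can save.

\begin{lmm}[EL Theorem, \cite{Levin16,Epstein19}]
\label{lmm:el}
For finite nonempty $D$, $\min_{x\in D}\K(x)\lel-\log\m(D)+\I(D;\ch)$.
\end{lmm}

\begin{thr}[Limits on the Advantage]
\label{thr:upper}
Let $D$ be finite and nonempty, and let $0<\eta<\alpha\le1$.
\begin{enumerate}
\item[(1)] If a program made of a string $p$ followed by $j$ qubits hits $D$ with probability $\alpha$, then $\Rc_{\alpha-\eta}(D)\le\|p\|+O(2^j\log(2/\eta))$. In particular, $\Rc_{\alpha-\eta}(D)=O(2^{\Qc_\alpha(D)}\log(2/\eta))$.
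\item[(2)] $\min_{x\in D}\K(x)\lel\Qc_\alpha(D)+\log(1/\alpha)+\I(D;\ch)$.
\item[(3)] $\Qc_1(D)\eqa\min_{x\in D}\Cp(x)$.
\end{enumerate}
\end{thr}

\begin{proof}
(1) By linearity we can take the $j$ qubits to be in a pure state $\psi$. View it as a unit vector in $\R^d$, where $d=2^{j+1}$, and let $w$ be an integer vector nearest to $(\sqrt d/\eta)\psi$. Then $\psi$ is within $\eta/2$ of a multiple of $w$. So replacing $\psi$ by $w/|w|$ changes the probability of each event by at most $\eta/2$. Since $|w|\le2\sqrt d/\eta$, concavity of the logarithm shows that $w$ has a self-delimiting code of length $O(d\log(2/\eta))$. A classical program holding this code and $p$ simulates the machine.

(2) Let $F_{k,x}$ be the sum of the matrices of the runs that print $x$ on $k$ qubit programs. The function $x\mapsto\sum_k(k+1)^{-2}2^{-k-1}\Tr F_{k,x}$ is a lower computable semi-measure. For $k=\Qc_\alpha(D)$ we have $\sum_{x\in D}\Tr F_{k,x}\ge\alpha$. Hence $-\log\m(D)\lea k+2\log(k+1)+\log(1/\alpha)$, and Lemma \ref{lmm:el} applies.

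(3) Let $k=\Qc_1(D)$, realized by $\rho$. Enumerate the runs on $k$ qubit programs. Keep a run if the range of its matrix is not in the span of the ranges kept so far. At most $2^k$ runs are kept, and their ranges span the ranges of all runs. Some run has positive probability under $\rho$, so the support of $\rho$ is not orthogonal to this span. Thus some kept run has positive probability, and its output must be in $D$. Its index among the kept runs, written with exactly $k$ bits, determines this output.
\end{proof}

The rest of this section shows that the bounds (1) and (2) are attained.

\subsection{A Quantum Sampler}

For a Borel set $T\subseteq\R$, let
$$
a(T)=\int_Tz^2\varphi(z)\,dz,\qquad b(T)=\sup_{\mu\in\R}\int_T\varphi(z-\mu)\,dz.
$$
These will be the limiting success probabilities of the quantum and the classical programs. Let $T_0=\{z:1\le|z|\le2\}$.

\begin{lmm}
\label{lmm:window}
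We have $a(T_0)>0.539$ and $b(T_0)\le0.405$. For every $\alpha\in(0,1)$ there is a Borel set $T$ with $a(T)>\alpha$ and $b(T)<\alpha-\frac16\min\{\alpha,1-\alpha\}$.
\end{lmm}

\begin{proof}
Integration by parts gives $a(T_0)=2(\Phi(2)-\Phi(1)+\varphi(1)-2\varphi(2))=0.5397\ldots$. For $b(T_0)$ we can take $\mu\ge0$. The mass of $[1,2]$ increases with $\mu$ up to its maximum at $\mu=3/2$, and the mass of $[-2,-1]$ decreases. For $\mu$ in $[0,\frac12]$, $[\frac12,1]$ and $[1,\infty)$, their sum is thus at most $0.242+0.136$, $0.342+0.061$ and $0.383+0.022$, respectively.

Let $q=2\min\{\alpha,1-\alpha\}$ and $h=\alpha-q/2+q\mathbf 1_{T_0}$, so that $0\le h\le1$. Then
$$
\int h(z)z^2\varphi(z)\,dz>\alpha+0.039q,\qquad\sup_\mu\int h(z)\varphi(z-\mu)\,dz\le\alpha-0.095q<\alpha-q/12.
$$
For an integer $L$, the function $h$ has a constant value $h_j$ on each interval $(j/L,(j+1)/L)$. Let $T$ be the union of the intervals $(j/L,(j+h_j)/L)$. On each interval of the first kind, $\mathbf 1_T-h$ has integral zero. So $|\int_Tf-\int hf|\le L^{-1}\int|f'|$ for every smooth density $f$. This bound is the same for all shifts of $\varphi$, and a large $L$ proves the lemma.
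\end{proof}

From now on $N=2^k$ and $n=tN$. The case $t=1$ suffices for everything except Theorem \ref{thr:amp}. Vectors $g\in\R^n$ and $x\in\{\pm1\}^n$ are cut into $t$ blocks $g_j$, $x_j$ of length $N$. We ignore the null set of $g$ with a zero block. Given $T$, define
$$
s(g,x)=\frac1t\,\#\Big\{j:\frac{\ip{g_j}{x_j}}{\sqrt N}\in T\Big\},\qquad
A_g=\{x:s(g,x)\ge0.47\},\qquad
\pi_g(x)=2^{-n}\prod_{j=1}^t\frac{\ip{g_j}{x_j}^2}{|g_j|^2}.
$$
For $t=1$ the set $A_g$ is just $\{x:\ip gx/\sqrt n\in T\}$. Let $\pi$ be the joint law of $(g,x)$ when $g$ is drawn from $\gamma$ and then $x$ from $\pi_g$.

\begin{lmm}
\label{lmm:sampler}
For each $g$, a program of $tk+O(\log(t+1))$ qubits has output distribution $\pi_g$. Under $\pi$, the string $x$ is uniform, the $t$ pairs $(g_j,x_j)$ are independent, and each has $\ip{g_j}{x_j}/\sqrt N\in T$ with probability at least
$$
a_N(T)=\int_T\frac{Nz^2}{N-1+z^2}\,\varphi(z)\,dz.
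$$
Moreover $a_N(T)\to a(T)$ as $N\to\infty$, and $a_N(T_0)\ge0.53$ for $N\ge256$.
\end{lmm}

\begin{proof}
Consider the following procedure on a $k$ qubit state $\psi$. Toss coins to get $y\in\{\pm1\}^N$, apply $\mathrm{diag}(y)$, apply a Hadamard gate to every qubit, and measure. On outcome $i$, print the coordinatewise product of $y$ with the $i$th row of the $\pm1$ Hadamard matrix. For each $x$ and $i$, exactly one $y$ leads to the output $x$, and the amplitude of $i$ is then $\ip x\psi/\sqrt N$. So $x$ is printed with probability $2^{-N}|\ip x\psi|^2$. The program consists of a self-delimiting code for $t$ and the states $g_j/|g_j|$, and the procedure is applied to each of them.

Independence is clear, so let $t=1$. For fixed $x$ and $g$ drawn from $\gamma$, we have $\ip gx=\sqrt NZ$ and $|g|^2=Z^2+W$. Here $Z$ is standard normal, and $W$ is an independent sum of $N-1$ squared standard normals. By symmetry $\Ex[NZ^2/(Z^2+W)]=1$, so $x$ is uniform under $\pi$. The probability in question is $\Ex[\mathbf 1_T(Z)NZ^2/(Z^2+W)]$, which is at least $a_N(T)$ by Jensen's inequality in $W$. The limit follows by dominated convergence, and $a_N(T_0)\ge a(T_0)N/(N+3)$.
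\end{proof}

\subsection{Classical Samplers}

A distribution of small relative entropy to $\gamma$ looks like fresh Gaussian noise in every direction orthogonal to some small subspace.

\begin{lmm}
\label{lmm:sub}
Let $G$ be a random vector in $\R^N$ with $d=\KL(G\|\gamma)<\infty$, and let $\eta>0$. There is a subspace $V$ with $\dim V\le d/\eta^2$ and the following property. For every unit vector $v\perp V$, the pair $(\Pi_VG,\ip Gv)$ is within total variation $\eta$ of $(\Pi_VG,Z)$, where $Z$ is a standard normal independent of $G$.
\end{lmm}

\begin{proof}
Let $d(V)$ be the relative entropy of $\Pi_VG$ to the standard Gaussian measure on $V$. Then $d(V)\le d$. Take $V$ of largest dimension with $d(V)\ge\eta^2\dim V$; the zero subspace satisfies this condition. For a unit vector $v\perp V$, maximality gives $d(V+\R v)-d(V)<\eta^2$. By the chain rule, this difference is the relative entropy of $(\Pi_VG,\ip Gv)$ to $(\Pi_VG,Z)$. Pinsker's inequality completes the proof.
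\end{proof}

\begin{lmm}
\label{lmm:one}
Let $G\in\R^N$ and $X\in\{\pm1\}^N$ be independent, with $d=\KL(G\|\gamma)<\infty$ and $d'=\KL(X\|u)$. For Borel $T$ and $0<\eta\le1/2$,
$$
\Pr\big[\ip GX/\sqrt N\in T\big]\le b(T)+2\eta+\frac{4(d+d')}{\eta^3N}.
$$
\end{lmm}

\begin{proof}
Take $V$ from Lemma \ref{lmm:sub}, and let $\xi$ be a standard Gaussian vector in $V$. For uniform $x$, the inequality $\cosh y\le e^{y^2/2}$ gives
$$
\Ex_x\,e^{|\Pi_Vx|^2/4}=\Ex_\xi\Ex_x\,e^{\ip\xi x/\sqrt2}\le\Ex_\xi\,e^{|\xi|^2/4}=2^{\dim V/2}.
$$
By the Donsker--Varadhan inequality, $\Ex|\Pi_VX|^2\le4d'+2\dim V\le4(d+d')/\eta^2$. So $|\Pi_VX|^2>\eta N$ has probability at most $4(d+d')/(\eta^3N)$.

Now fix $x$ with $|\Pi_Vx|^2\le\eta N$. By independence, conditioning on $X=x$ does not change the law of $G$. Write $x=\Pi_Vx+\sigma\sqrt N\,v$, where $v\perp V$ is a unit vector and $\sqrt{1-\eta}\le\sigma\le1$. Then
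$$
\ip Gx/\sqrt N=\mu+\sigma\ip Gv,\qquad\text{where }\mu=\ip{\Pi_VG}x/\sqrt N.
$$
By Lemma \ref{lmm:sub}, this is in $T$ with probability at most $\eta+\Pr[\mu+\sigma Z\in T]$, with $Z$ independent of $\mu$. Given $\mu$, the density of $\mu+\sigma Z$ at $z$ is at most $\varphi(z-\mu)/\sigma$, because $\sigma\le1$. Finally, $b(T)/\sigma\le b(T)(1+\eta)\le b(T)+\eta$.
\end{proof}

To handle $t$ blocks we allow some dependence between $G$ and $X$.

\begin{lmm}
\label{lmm:many}
Let $(G,X)\in\R^n\times\{\pm1\}^n$ have law $P$, with $\KL(P\|\gamma\times u)<\infty$. For $0<\eta\le1/2$,
$$
\Ex\,s(G,X)\le b(T)+2\eta+\frac{4\,\KL(P\|\gamma\times u)}{\eta^3n}+\sqrt{\frac{\MI(G;X)}{2t}}.
$$
\end{lmm}

\begin{proof}
Condition on a value of $(G_{<j},X_{<j})$. Let $d_j$ be the relative entropy of the conditional law of $(G_j,X_j)$ to $\gamma\times u$, and let $i_j$ be the mutual information of this law. The relative entropies of its two marginals sum to $d_j-i_j\le d_j$. The law is within total variation $\sqrt{i_j/2}$ of the product of its marginals. So by Lemma \ref{lmm:one}, the conditional probability of $\ip{G_j}{X_j}/\sqrt N\in T$ is at most
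$$
b(T)+2\eta+4d_j/(\eta^3N)+\sqrt{i_j/2}.
$$
The chain rule gives $\sum_j\Ex\,d_j=\KL(P\|\gamma\times u)$ and
$$
\sum_j\Ex\,i_j=\sum_j\MI(G_j;X_j\,|\,G_{<j},X_{<j})\le\sum_j\MI(G_j;X\,|\,G_{<j})=\MI(G;X).
$$
Average over the conditions and over $j$, using concavity of the square root.
\end{proof}

The next lemma defeats exponentially many samplers at once, after removing a small set $E$ of strings that they print too often. It makes no assumption of computability.

\begin{lmm}
\label{lmm:sep}
Consider either of two settings.
\begin{enumerate}
\item[(a)] $t=1$, the set $T$ is Borel, $0<\alpha<a(T)$, and $b(T)<\beta<1$.
\item[(b)] $t\ge1$ is arbitrary, $T=T_0$, and $\beta=1-\alpha=e^{-t/1000}$.
\end{enumerate}
There are $c>0$ and $k_0$, depending on $T,\alpha,\beta$ in (a) and absolute in (b), such that the following holds for $k\ge k_0$ and $\ell=\lfloor cn\rfloor$. Let $\mathcal F$ be a family of at most $2^\ell$ semi-measures on $\{\pm1\}^n$. Let $E$ be a set with $u(E)\le2^{-\ell}$, such that $\nu(x)\le2^{4\ell-n}$ for all $\nu\in\mathcal F$ and $x\notin E$. Put
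$$
D_g=A_g\setminus E,\qquad\Gamma=\{g:\nu(D_g)<\beta\text{ for all }\nu\in\mathcal F\}.
$$
Then $\pi\{(g,x):g\in\Gamma,\ x\in D_g\}>\alpha$. In particular, some $g\in\Gamma$ has $\pi_g(D_g)>\alpha$.
\end{lmm}

\begin{proof}
Let $\eta=(\beta-b(T))/4$ in (a) and $\eta=0.01$ in (b). Let $c=\eta^4/20$. For $\nu\in\mathcal F$ let $B=\{g:\nu(D_g)\ge\beta\}$. We claim that $\gamma(B)\le2^{-2\ell}$.

Suppose not. Then $\nu$ has mass between $\beta$ and $1$ outside $E$. Let $P_0$ be the product of $\gamma$ conditioned on $B$ and the normalized restriction of $\nu$ to the complement of $E$. The density of $P_0$ with respect to $\gamma\times u$ is at most $2^{6\ell}/\beta\le e^{5cn}/\beta$. Under $P_0$, the event $x\in A_g$ has probability at least $\beta$.

In (a), Lemma \ref{lmm:one} gives
$$
\beta\le b(T)+2\eta+\frac{4(5cn+\ln(1/\beta))}{\eta^3n}=\beta-\eta+\frac{4\ln(1/\beta)}{\eta^3n},
$$
which is false for large $n$.

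In (b), let $(G,X)$ have the law $P$ obtained by conditioning $P_0$ on $x\in A_g$. The density of $P$ with respect to the product measure $P_0$ is at most $1/\beta$. Hence $\MI(G;X)\le t/1000$ and $\KL(P\|\gamma\times u)\le5cn+t/500$. Since $s(G,X)\ge0.47$ always, Lemma \ref{lmm:many} gives
$$
0.47\le0.405+0.02+0.01+\frac{8000}N+\sqrt{\frac1{2000}}<0.458+\frac{8000}N,
$$
which is false for $N\ge2^{20}$. This proves the claim.

By the union bound, $g\notin\Gamma$ has probability at most $2^{-\ell}$. As $x$ is uniform under $\pi$,
$$
\pi\{g\in\Gamma,\ x\in D_g\}\ge\pi\{x\in A_g\}-2^{1-\ell}.
$$
In (a), the right side is at least $a_N(T)-2^{1-\ell}$ by Lemma \ref{lmm:sampler}, and this exceeds $\alpha$ for large $k$. In (b), Lemma \ref{lmm:sampler} and Hoeffding's inequality give $\pi\{x\notin A_g\}\le e^{-2(0.06)^2t}\le e^{-t/200}$. Take $k_0$ so large that $\ell\ge10t$. Then $e^{-t/200}+2^{1-\ell}<e^{-t/1000}$ for all $t\ge1$.
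\end{proof}

\subsection{The Separation}

\begin{thr}[Optimal Separation]
\label{thr:main}
Let $0<\alpha<1$ and $\beta=\alpha-\frac16\min\{\alpha,1-\alpha\}$. There is $c>0$ such that for all large $k$ and $n=2^k$, some $D\subseteq\{0,1\}^n$ has
$$
\Qc_\alpha(D)\lea k\qquad\text{and}\qquad\Rc_\beta(D)\ge\lfloor c\,2^k\rfloor.
$$
\end{thr}

\begin{proof}
Take $T$ from Lemma \ref{lmm:window}, and $c$ and $\ell$ from Lemma \ref{lmm:sep}(a). Let $\mathcal F$ consist of the $\nu_p$ with $\|p\|<\ell$, restricted to $\{0,1\}^n$. Let $E=\{x\in\{0,1\}^n:\K(x)<n-\ell\}$, so that $u(E)\le2^{-\ell}$. The sum $\sum_p2^{-2\|p\|-1}\nu_p$ over all strings $p$ is a lower computable semi-measure. Thus for $\|p\|<\ell$ and $x\in\{0,1\}^n\setminus E$,
$$
\nu_p(x)=O(2^{2\ell}\m(x))=O(2^{3\ell-n}),
$$
which is at most $2^{4\ell-n}$ for large $k$. Lemma \ref{lmm:sep} now gives a $g$ such that $D=D_g$ has $\pi_g(D)>\alpha$, and $\nu_p(D)<\beta$ whenever $\|p\|<\ell$. So $\Rc_\beta(D)\ge\ell$, and $\Qc_\alpha(D)\lea k$ by Lemma \ref{lmm:sampler}.
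\end{proof}

By Theorem \ref{thr:upper}(1), the order $2^k$ cannot be increased, and by Theorem \ref{thr:upper}(3), $\alpha=1$ cannot be allowed. For $\alpha=1/2$ one can take $T=T_0$, which gives the set described in the introduction. Using more qubits, the two probabilities can be moved far apart.

\begin{thr}[Separation with a Large Gap in Probability]
\label{thr:amp}
There are absolute constants $c>0$ and $k_0$ with the following property. For $k\ge k_0$, $t\ge1$, $n=t2^k$ and $\varepsilon=e^{-t/1000}$, some $D\subseteq\{0,1\}^n$ has
$$
\Qc_{1-\varepsilon}(D)\le tk+O(\log(t+1))\qquad\text{and}\qquad\Rc_\varepsilon(D)\ge\lfloor cn\rfloor.
$$
\end{thr}

\begin{proof}
Take $c$ and $\ell$ from Lemma \ref{lmm:sep}(b), and define $\mathcal F$ and $E$ as in the previous proof. They satisfy the hypotheses of the lemma once $\ell$ exceeds an absolute constant. The lemma gives a $g$ with $\pi_g(D_g)>1-\varepsilon$, and $\nu_p(D_g)<\varepsilon$ whenever $\|p\|<\ell$. Lemma \ref{lmm:sampler} supplies the quantum program.
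\end{proof}

For every fixed $\varepsilon$ this is an exponential gap. We do not know if the product $tk$ can be replaced by $O(t+k)$.

\subsection{Information with the Halting Sequence}

By Theorem \ref{thr:upper}(2), the sets of Theorem \ref{thr:main} have $\I(D;\ch)=\Omega(n)$. A more economical choice of $D$ makes the saving equal to $\I(D;\ch)$, up to logarithmic terms.

\begin{thr}
\label{thr:halt}
Let $\alpha$ and $\beta$ be as in Theorem \ref{thr:main}. There is $c>0$ such that for all large $k$ and $n=2^k$, some $D\subseteq\{0,1\}^n$ has $\Qc_\alpha(D)\lea k$, while each of
$$
\Rc_\beta(D),\qquad\min_{x\in D}\K(x),\qquad\I(D;\ch)
$$
equals $cn\pm O(\log n)$. The constants depend on $\alpha$.
\end{thr}

\begin{proof}
Take $T$ from Lemma \ref{lmm:window}. Fix rationals $\alpha'\in(\alpha,a(T))$ and $\beta'\in(b(T),\beta)$, and an integer $L\ge1/(\beta-\beta')$. Take $c$ and $\ell$ from Lemma \ref{lmm:sep}(a) for $\alpha'$ and $\beta'$.

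Let $S=\sum_{\|p\|<\ell}\nu_p(\{0,1\}^n)<2^\ell$, and let $r$ be the largest integer with $r/L<S$. Given $(n,\ell,r)$, enumerate the runs of these programs that print $n$ bit strings, until their total probability exceeds $r/L$. This computes rational semi-measures $\nu'_p\le\nu_p$ on $\{0,1\}^n$ that miss a total mass of at most $1/L$. The set $E=\{x:\sum_p\nu'_p(x)>2^{2\ell-n}\}$ has $u(E)\le2^{-\ell}$. By Lemma \ref{lmm:sep}, some $D\subseteq\{0,1\}^n$ has the following two properties:
\begin{itemize}
\item $\nu'_p(D)<\beta'$ whenever $\|p\|<\ell$;
\item the rational matrix $2^{-n}\sum_{x\in D}xx^{\top}$ has an eigenvalue greater than $\alpha'$.
\end{itemize}
Both are decidable. Let $D$ be the first set that has them. It is computable from $(n,\ell,r)$, so $\K(D)\le\ell+O(\log n)$.

The first property gives $\nu_p(D)<\beta$ for $\|p\|<\ell$. The second gives $\Qc_\alpha(D)\lea k$, by Lemma \ref{lmm:sampler} with $g$ an eigenvector. Hence
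$$
\ell\le\Rc_\beta(D)\lea\min_{x\in D}\K(x)\lea\K(D)\le\ell+O(\log n).
$$
Finally $\I(D;\ch)\le\K(D)$, and Theorem \ref{thr:upper}(2) gives $\I(D;\ch)\ge\ell-O(\log n)$.
\end{proof}

\section{Compressing Qubits into Bits}

Because the upper and lower bounds have the same order, the programs above cannot even be compressed in part. Removing a constant number of their qubits already costs exponentially many bits.

\begin{cor}
Fix $\alpha\in(0,1)$. There is a constant $C$ such that, for the sets $D$ of Theorem \ref{thr:main} with large $k$, every program that hits $D$ with probability $\alpha$ and consists of a string $p$ followed by at most $k-C$ qubits has $\|p\|=\Omega(2^k)$.
\end{cor}

\begin{proof}
Theorem \ref{thr:upper}(1) with $\eta=\alpha-\beta$ gives $\lfloor c2^k\rfloor\le\|p\|+O(2^{k-C})$. Take $C$ large.
\end{proof}

The argument also has a consequence in which no exotic object appears. Alice and Bob have no inputs, and they want to produce a pair of outputs with a prescribed joint distribution. In a classical protocol private coins are free, and the cost is the total number of shared random bits and communicated bits. Given these bits, the two outputs are independent. So a protocol of cost $\ell$ produces a mixture of at most $2^\ell$ product distributions.

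\begin{cor}
\label{cor:epr}
For all large $k$ there is a distribution on a finite set of pairs that Alice and Bob can sample exactly by local measurements of $k$ EPR pairs, and for which every classical protocol with total variation error at most $0.1$ has cost $\Omega(2^k)$. Cost $O(2^k)$ suffices, at this error, for every distribution obtained by local measurements of $k$ EPR pairs.
\end{cor}

\begin{proof}
Let $t=1$ and $T=T_0$. Alice measures her qubits in a uniformly random real orthonormal basis. Her outcome is a uniform real unit vector $\psi$, and Bob's qubits are left in the state $\psi$. She multiplies $\psi$ by the length of an independent Gaussian vector to get $g$ with law $\gamma$, and she outputs the set $A_g$. Bob applies the procedure of Lemma \ref{lmm:sampler} and outputs $x$. The pair $(g,x)$ has law $\pi$.

Take $\ell=\lfloor c2^k\rfloor$ from Lemma \ref{lmm:sep}(a), with $\alpha=0.53$ and $\beta=0.41$. Consider a mixture of at most $2^\ell$ product distributions, and let $\mathcal F$ be the family of Bob's factors. The set $E=\{x:\sum_{\nu\in\mathcal F}\nu(x)>2^{2\ell-n}\}$ has $u(E)\le2^{-\ell}$. Consider the event that the outputs $(A,x)$ satisfy
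$$
x\in A\setminus E\qquad\text{and}\qquad\nu(A\setminus E)<0.41\text{ for all }\nu\in\mathcal F.
$$
It has probability at most $0.41$ under each product distribution, and so under the mixture. By Lemma \ref{lmm:sep}, it has probability more than $0.53$ in the quantum protocol. The error thus exceeds $0.1$.

For the upper bound, Alice samples her own outcome, and then a pure state from the spectral decomposition of Bob's conditional state. She sends the code for this state from the proof of Theorem \ref{thr:upper}(1), with $\eta=0.1$. Bob simulates his measurement on it.
\end{proof}

\begin{quote}
\textit{For describing one string, $k$ qubits are worth $k$ bits. For reaching a set or sampling a correlation, with a suitable constant error, they can be worth $\Theta(2^k)$ bits.}
\end{quote}

\begin{thebibliography}{99}

\bibitem{ABK24} S. Aaronson, H. Buhrman, and W. Kretschmer. A qubit, a coin, and an advice string walk into a relational problem. In \emph{ITCS}, 2024. arXiv:2302.10332.

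\bibitem{ASTVW03} A. Ambainis, L. Schulman, A. Ta-Shma, U. Vazirani, and A. Wigderson. The quantum communication complexity of sampling. \emph{SIAM J. Comput.}, 32(6), 2003.

\bibitem{BJK08} Z. Bar-Yossef, T. S. Jayram, and I. Kerenidis. Exponential separation of quantum and classical one-way communication complexity. \emph{SIAM J. Comput.}, 38(1), 2008.

\bibitem{BDL01} A. Berthiaume, W. van Dam, and S. Laplante. Quantum Kolmogorov complexity. \emph{J. Comput. Syst. Sci.}, 63(2), 2001.

\bibitem{CR12} A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. \emph{SIAM J. Comput.}, 41(5), 2012.

\bibitem{Epstein19} S. Epstein. On the algorithmic probability of sets. arXiv:1907.04776, 2019.

\bibitem{Epstein23} S. Epstein. A quantum EL theorem. arXiv:2301.08348, 2023.

\bibitem{Epstein24} S. Epstein. Two simple proofs of M\"uller's theorem. arXiv:2402.05328, 2024.

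\bibitem{Gacs01} P. G\'acs. Quantum algorithmic entropy. \emph{J. Phys. A}, 34(35), 2001.

\bibitem{Holevo73} A. Holevo. Bounds for the quantity of information transmitted by a quantum communication channel. \emph{Probl. Inf. Transm.}, 9(3), 1973.

\bibitem{JSWZ13} R. Jain, Y. Shi, Z. Wei, and S. Zhang. Efficient protocols for generating bipartite classical distributions and quantum states. \emph{IEEE Trans. Inf. Theory}, 59(8), 2013.

\bibitem{Levin16} L. A. Levin. Occam bound on lowest complexity of elements. \emph{Ann. Pure Appl. Logic}, 167(10), 2016.

\bibitem{LiVi08} M. Li and P. Vit\'anyi. \emph{An Introduction to Kolmogorov Complexity and Its Applications}. Springer, third edition, 2008.

\bibitem{Montanaro19} A. Montanaro. Quantum states cannot be transmitted efficiently classically. \emph{Quantum}, 3:154, 2019.

\bibitem{Muller09} M. M\"uller. On the quantum Kolmogorov complexity of classical strings. \emph{Int. J. Quantum Inf.}, 7(4), 2009. arXiv:0707.2924.

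\bibitem{Vitanyi01} P. Vit\'anyi. Quantum Kolmogorov complexity based on classical descriptions. \emph{IEEE Trans. Inf. Theory}, 47(6), 2001.

\bibitem{Vogel00} W. Vogel. Nonclassical states: an observable criterion. \emph{Phys. Rev. Lett.}, 84:1849, 2000.

\end{thebibliography}
\end{document}
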